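# Convergence and sharp accuracy limits of the proximal bundle algorithm with a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract**
A simple way to limit the memory of a proximal bundle algorithm is to delete the oldest cut, without aggregation. We determine the worst-case accuracy of this rule. Suppose that the objective is locally Lipschitz, the computed subgradients and convexification parameters are bounded, and the proximal parameters lie in a compact positive interval. If $m$ cuts are kept besides the cut of the center, every accumulation point has stationarity residual $O(1/\sqrt{\log m})$, uniformly in the dimension and the starting point. Windows that tend to infinity, however slowly, give Clarke stationarity. The logarithmic bound is attained in dimension polylogarithmic in $m$. For the classical algorithm it is attained on a convex piecewise linear function, from an open set of starting points. For the redistributed algorithm it is attained on a nonconvex Lipschitz function. A uniform guarantee of accuracy $\varepsilon$ therefore requires a window of $\exp(\Theta(\varepsilon^{-2}))$ cuts. With constant parameters, $O(\varepsilon^{-2})$ cuts suffice if the bundle is instead emptied whenever it is full.

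**Keywords** Proximal bundle method · Limited memory · Nonconvex optimization · Global convergence · Hilbert's inequality

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
where $f$ is locally Lipschitz and an oracle returns its value and one subgradient at any point.

Bundle methods [13] turn each oracle answer into a cut and minimize a stabilized maximum of these cuts. Their memory can be bounded by keeping the active cuts or by keeping an aggregate of them [10]. Either way, the model after a null step majorizes the previous aggregate cut, so the optimal value of the subproblem cannot decrease. This monotonicity underlies the convergence theory [2,10], the complexity estimates [4,11] and recent developments such as [3,14]. For nonconvex problems, Hare and Sagastizábal [6] and Hare, Sagastizábal and Solodov [7] take cuts of a locally convexified objective. Hoseini Monjezi and Nobakhtian [8] analyze this redistributed algorithm for all locally Lipschitz functions, assuming that the convexification parameters are bounded.

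The theorems of [8] concern a bundle from which nothing is deleted. The implementation in [8, Sect. 3] stores $n+50$ cuts, removes the oldest one when the bundle is full, and forms no aggregate. Such a *sliding window* may lose an active cut at every iteration, and monotonicity then fails. Cyclic replacement has been analyzed for smooth convex functions [16], where the newest gradient alone ensures descent. We know of no earlier result on the limiting accuracy of a sliding window for nonsmooth functions, even convex ones.

In this paper we find that accuracy up to a constant factor. Our window holds $m$ cuts in addition to the cut of the current center, which we protect as the analysis in [8] requires. Accuracy is measured by the residual (2) below.

(I) Under the boundedness assumptions of Remark 1, every accumulation point of the centers has residual at most $C/\sqrt{\log m}$, where $C$ does not depend on the dimension or the starting point. Any window that tends to infinity gives Clarke stationarity. This contains the convergence conclusions of [8] and needs no monotonicity of the parameters.

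(II) The order $1/\sqrt{\log m}$ is attained in dimension $O(\log^{11}m)$, for the classical algorithm on a convex piecewise linear function and for the redistributed algorithm on a nonconvex one. Both functions are differentiable at all trial points. For the classical algorithm, no fixed window ensures exact convergence even in $\mathbb R^3$.

(III) With constant parameters, emptying the bundle whenever it is full gives residual $O(1/\sqrt m)$. This is a consequence of the classical null-step estimate. Together with (II), it shows that forgetting one cut at a time can require exponentially more memory than forgetting all of them at once.

The last phenomenon recalls the anomaly of first-in-first-out paging [1]. Its mathematical source is the logarithmic norm of triangular truncation [12]. We use Hilbert's inequality for the upper bound and a conjugate pair of trigonometric series for the lower bound.

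We write $\|\cdot\|$ for the Euclidean norm and $\partial f$ for the Clarke subdifferential. The *residual* of $x$ is
$$\mathcal R(x):=\inf\Big(\Big\|\sum_j\lambda_j\xi_j\Big\|^2+\sum_j\lambda_j\|y_j-x\|^2\Big)^{1/2}, \tag{2}$$
where the infimum is over finite convex combinations with $\|y_j-x\|\le1$ and $\xi_j\in\partial f(y_j)$. Measures of this kind are used in [10,17]. If $x_i\to\bar x$ and $\mathcal R(x_i)\to0$, then $0\in\partial f(\bar x)$. Indeed, the weight outside any fixed neighborhood of $\bar x$ tends to zero, and $\partial f$ is locally bounded, convex valued and upper semicontinuous. In particular, $\mathcal R(x)=0$ exactly when $x$ is stationary.

Section 2 states the algorithm and proves (I) and (III). Section 3 proves (II).

## 2 The proximal bundle algorithm with a sliding window

At iteration $k$ we have trial points $y_1,\dots,y_k$ with subgradients $\xi_j\in\partial f(y_j)$. One of these points is the center $x^k$, and the index set $\mathcal L_k\subseteq\{1,\dots,k\}$ contains its index. For a convexification parameter $\eta_k\ge0$ put
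$$e_j^k:=f(x^k)-f(y_j)-\langle\xi_j,x^k-y_j\rangle,\qquad c_j^k:=e_j^k+\tfrac{\eta_k}2\|y_j-x^k\|^2,$$
$$\xi_j^k:=\xi_j+\eta_k(y_j-x^k),\qquad \ell_j^k(d):=-c_j^k+\langle\xi_j^k,d\rangle .$$
We treat two settings together.

**(C)** *The classical algorithm:* $f$ is convex and $\eta_k=0$.

**(R)** *The redistributed algorithm of* [8]: $f$ is locally Lipschitz, $\omega>0$ is fixed, and
$$\eta_k\ge\omega+\max\Big\{\omega,\ \max_{j\in\mathcal L_k,\ y_j\ne x^k}\frac{-2e_j^k}{\|y_j-x^k\|^2}\Big\}. \tag{3}$$

In both settings $c_j^k\ge0$ for $j\in\mathcal L_k$. In (R) we also have $c_j^k\ge\frac\omega2\|y_j-x^k\|^2$. The step and the predicted decrease are
$$d_k:=\arg\min_d\Big\{\max_{j\in\mathcal L_k}\ell_j^k(d)+\tfrac{\mu_k}2\|d\|^2\Big\},\qquad V_k:=-\max_{j\in\mathcal L_k}\ell_j^k(d_k). \tag{4}$$
The optimality conditions give convex weights $\lambda_j^k$, supported on the cuts with $\ell_j^k(d_k)=-V_k$, such that
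$$\mu_kd_k=-\sum_j\lambda_j^k\xi_j^k,\qquad V_k=\mu_k\|d_k\|^2+\sum_j\lambda_j^kc_j^k. \tag{5}$$

> **Algorithm 1: The proximal bundle algorithm with window $m$**
>
> 1. *Initialization.* Choose $\kappa\in(0,1)$ and $y_1$, and call the oracle at $y_1$. Set $x^1:=y_1$, $\mathcal L_1:=\{1\}$ and $k:=1$.
> 2. *Trial point.* Choose $\eta_k$ and $\mu_k>0$, and solve (4). Stop if $V_k=0$. Otherwise call the oracle at $y_{k+1}:=x^k+d_k$.
> 3. *Descent test.* If $f(y_{k+1})\le f(x^k)-\kappa V_k$, set $x^{k+1}:=y_{k+1}$ (serious step). Otherwise set $x^{k+1}:=x^k$ (null step).
> 4. *Window.* Set $\mathcal L_{k+1}:=\mathcal L_k\cup\{k+1\}$. If this set has $m+2$ elements, remove the smallest one other than the index of $x^{k+1}$.
> 5. *Loop.* Increase $k$ by one and return to Step 2.

By induction, the $m$ latest indices are always in the bundle. More generally, a *deletion rule* is any replacement for Step 4 that keeps the index of the center and satisfies $\mathcal L_{k+1}\subseteq\mathcal L_k\cup\{k+1\}$. If the algorithm stops, we regard the sequence of centers as constant from then on.

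**Remark 1** Throughout this section we assume
$$0<\underline\mu\le\mu_k\le\bar\mu,\qquad \eta_k\le\bar\eta,\qquad \|\xi_k\|\le L .$$
The bound on $\eta_k$ is the assumption of [8]. A bound $L$ exists whenever the level set of $x^1$ is bounded, since the next proof bounds $\mu_k\|d_k\|$ by the norm of the subgradient at the center. In this section, $C$ and the constants in $O(\cdot)$ depend only on $L,\underline\mu,\bar\mu,\bar\eta,\omega,\kappa$. We put $D:=L/\underline\mu$ and $G:=L+\bar\eta D$.

**Lemma 1** *For every deletion rule, $\mu_k\|d_k\|\le L$, $V_k\le L^2/\mu_k$ and $\mathcal R(x^k)\le C\sqrt{V_k}$.*

*Proof* By (5) and the cut of the center, $\mu_k\|d_k\|^2\le V_k\le L\|d_k\|$. This gives the first two bounds.

In (R), relation (5) gives $\sum_j\lambda_j^k\|y_j-x^k\|^2\le2V_k/\omega$, and hence
$$\Big\|\sum_j\lambda_j^k\xi_j\Big\|\le\sqrt{\bar\mu V_k}+\bar\eta\sqrt{2V_k/\omega}.$$
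The points with $\|y_j-x^k\|>1$ have total weight at most $2V_k/\omega$. Moving this weight to the center changes the combination of subgradients by at most $4LV_k/\omega$. Since $V_k$ is bounded, the claim follows.

In (C), let $p$ minimize $f+\frac{\mu_k}2\|\cdot-x^k\|^2$. The model minorizes $f$, so strong convexity gives $\frac{\mu_k}2\|p-x^k\|^2\le V_k$. Also $\mu_k(x^k-p)\in\partial f(p)$. This proves the claim if $\|p-x^k\|\le1$. Otherwise $V_k\ge\underline\mu/2$, and $\mathcal R(x^k)\le L$ suffices. □

The next lemma takes the place of monotonicity.

**Lemma 2** *Let $\alpha,\delta>0$. Suppose that vectors $z_i,b_i$, $1\le i\le4^J$, satisfy $\|b_i\|\le G$ and, for all $i<k$,*
$$\|z_k-z_i\|\ge\delta,\qquad \langle b_i+b_k,z_k-z_i\rangle\ge\alpha\|z_k-z_i\|^2 .$$
*Then $J\le8\pi G/(\alpha\delta)$.*

*Proof* Assume $J\ge1$. Hilbert's inequality (see [15]), applied to each coordinate, states that
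$$\Big|\sum_{i\ne k}\frac{\langle a_i,a_k'\rangle}{k-i}\Big|\le\pi\Big(\sum_i\|a_i\|^2\Big)^{1/2}\Big(\sum_k\|a_k'\|^2\Big)^{1/2}.$$
For $1\le s\le2J$, divide the indices into consecutive blocks of length $2^s$, and call these blocks dyadic. For a block $B$ on which the $z_i$ have mean $\bar z$, let
$$\operatorname{Var}B:=\frac1{|B|}\sum_{i\in B}\|z_i-\bar z\|^2=\frac1{|B|^2}\sum_{i<k\text{ in }B}\|z_k-z_i\|^2 .$$
With all sums taken over $B$, the hypothesis and two applications of Hilbert's inequality give
$$\alpha\sum_{i<k}\frac{\|z_k-z_i\|^2}{k-i}\le\sum_{i\ne k}\frac{\langle b_i,z_k-\bar z\rangle}{k-i}-\sum_{i\ne k}\frac{\langle b_i,z_i-\bar z\rangle}{k-i}\le2\pi G|B|\sqrt{\operatorname{Var}B}.$$
The dyadic blocks $B'$ containing both $i$ and $k$ satisfy $\sum1/|B'|\le2/(k-i)$. Therefore
$$\frac\alpha2\sum_{B'\subseteq B}|B'|\operatorname{Var}B'\le2\pi G|B|\sqrt{\operatorname{Var}B}.$$

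Let $\sigma_s$ be the average variance of the blocks of length $2^s$, and let $S_s:=\sigma_1+\dots+\sigma_s$. Sum the last inequality over these blocks and use concavity of the square root. With $\theta:=\alpha/(4\pi G)$ we obtain $\sigma_s\ge\theta^2S_s^2$. Hence
$$\frac1{S_{s-1}}-\frac1{S_s}=\frac{\sigma_s}{S_{s-1}S_s}\ge\theta^2\qquad(s\ge2).$$
Summing over $J<s\le2J$ gives $1/S_J\ge J\theta^2$. Separation gives $\sigma_s\ge\delta^2/4$, so $S_J\ge J\delta^2/4$. Thus $J\theta\delta\le2$. □

**Theorem 1** *Use any deletion rule, under the assumptions of Remark 1. Let $I$ be a set of $m\ge2$ consecutive null iterations such that $i+1\in\mathcal L_k$ for all $i<k$ in $I$. Then*
$$\min_{k\in I}V_k\le\frac C{\log m}.$$

*Proof* Translate the common center to $0$ and put $\varepsilon:=\min_{k\in I}V_k\in(0,LD]$. Let $\tau:=c\varepsilon^2$, where $c>0$ is a small constant. The triples $(\eta_k,V_k,\|d_k\|^2)$ lie in a fixed box. Hence there is $I'\subseteq I$, with $m\le C\tau^{-3}|I'|$, on which each of the three entries varies by at most $\tau$.

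Let $i,k\in I'$, in either order. We have
$$\ell_j^k(d_k)-\ell_j^i(d_k)=(\eta_k-\eta_i)\big(\langle y_j,d_k\rangle-\tfrac12\|y_j\|^2\big).$$
This vanishes in (C). In (R) we have $\sum_j\lambda_j^i\|y_j\|^2\le2LD/\omega$, so the $\lambda^i$-average of its absolute value is $O(\tau)$. Consequently, for every $A\subseteq\mathcal L_i\cap\mathcal L_k$,
$$\sum_{j\in A}\lambda_j^i\langle\xi_j^i,d_k-d_i\rangle=\sum_{j\in A}\lambda_j^i\big(\ell_j^i(d_k)+V_i\big)\le\sum_{j\in A}\lambda_j^i\big(\ell_j^k(d_k)+V_k\big)+C\tau\le C\tau. \tag{6}$$

Call an index $j$ *new* if $j-1\in I$, and *old* otherwise. New cuts have slopes of norm at most $G$. Put
$$b_k:=-\sum_{j\in\mathcal L_k\text{ new}}\lambda_j^k\xi_j^k,\qquad\text{so that }\|b_k\|\le G .$$
Now let $i<k$ belong to $I'$. The new indices of $\mathcal L_i$ lie in $\mathcal L_k$, so (6) gives $\langle b_i,d_k-d_i\rangle\ge-C\tau$.

The old indices of $\mathcal L_k$ lie in $\mathcal L_i$. By (5), their weighted slopes sum to $b_k-\mu_kd_k$. So (6), with $i$ and $k$ exchanged, gives
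$$\langle b_k,d_k-d_i\rangle\ge\mu_k\langle d_k,d_k-d_i\rangle-C\tau=\tfrac{\mu_k}2\big(\|d_k-d_i\|^2+\|d_k\|^2-\|d_i\|^2\big)-C\tau .$$
Adding the two estimates yields
$$\langle b_i+b_k,d_k-d_i\rangle\ge\tfrac{\underline\mu}2\|d_k-d_i\|^2-C\tau. \tag{7}$$

Since iteration $i$ is null,
$$\ell_{i+1}^k(d_i)=f(y_{i+1})-f(0)+\tfrac{\eta_k}2\|d_i\|^2>-\kappa V_i, \tag{8}$$
whereas $\ell_{i+1}^k(d_k)\le-V_k$. Thus $G\|d_k-d_i\|\ge(1-\kappa)\varepsilon-\tau$.

Put $\delta:=(1-\kappa)\varepsilon/(2G)$. For small $c$, we have $\|d_k-d_i\|\ge\delta$, and the error term in (7) is at most $\underline\mu\delta^2/4$. Apply Lemma 2 with $\alpha=\underline\mu/4$ to the first $4^J$ elements of $I'$, where $J:=\lfloor\log_4|I'|\rfloor$. It gives $\log|I'|\le C/\varepsilon$. Finally,
$$\log m\le\log|I'|+\log(C\tau^{-3})\le C/\varepsilon. \qquad\square$$

**Theorem 2** *Assume (C) or (R), together with the bounds of Remark 1. Let $\bar x$ be an accumulation point of the centers.*

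(i) *If the bundle contains the $m\ge2$ latest cuts at all sufficiently late iterations, as in Algorithm 1, then $\mathcal R(\bar x)\le C/\sqrt{\log m}$.*

(ii) *If it contains the $m_k$ latest cuts at iteration $k$, where $m_k\to\infty$, then $0\in\partial f(\bar x)$.*

*Proof* If the algorithm stops, Lemma 1 gives $\mathcal R(\bar x)=0$.

If there are infinitely many serious steps, $f(x^k)$ decreases to $f(\bar x)$, so $V_k\to0$ along these steps. Every center is left by a serious step. Hence $\mathcal R(x^k)\to0$ by Lemma 1, and $\bar x$ is stationary.

Otherwise all late iterations are null with center $\bar x$. Theorem 1 and Lemma 1 then give (i). In case (ii), the bound in (i) holds for every $m$. □

For comparison, consider the *flushing rule*: whenever the bundle would exceed $m+1$ cuts, keep only the newest cut and the cut of the center. The next proof is the usual null-step estimate of [4,11].

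**Proposition 1** *Use the flushing rule with $m\ge2$, under the assumptions of Remark 1. If $\eta_k$ and $\mu_k$ are eventually constant, every accumulation point of the centers satisfies $\mathcal R(\bar x)\le C/\sqrt m$.*

*Proof* As above, we need only treat an infinite sequence of null steps with $\mu_k=\mu$. By duality, $w_k:=V_k-\frac\mu2\|d_k\|^2\in[V_k/2,V_k]$ is the minimum of
$$\frac1{2\mu}\Big\|\sum_j\lambda_j\xi_j^k\Big\|^2+\sum_j\lambda_jc_j^k$$
over convex weights. Suppose that nothing is deleted at iteration $k$. Give the new cut weight $t$ and the others weights $(1-t)\lambda_j^k$. By (5) and (8),
$$w_{k+1}\le w_k-t(1-\kappa)w_k+2G^2t^2/\mu .$$
Take $t=\mu(1-\kappa)w_k/(4G^2)\le1$. It follows that $1/w_{k+1}\ge1/w_k+\mu(1-\kappa)^2/(8G^2)$. There are $m-1$ such iterations between two flushes, so some $V_k$ is at most $C/m$. Now apply Lemma 1. □

No deletion rule storing $m+1$ cuts improves this order in all dimensions. In (C), take $f(x)=\max_ix_i$ on $\mathbb R^{m+2}$, start at $0$, and let the oracle return coordinate vectors. Every trial point has a zero coordinate, so all steps are null, while $\mathcal R(0)\ge(m+2)^{-1/2}$.

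## 3 Worst-case examples

In this section $\mu_k=1$, as in the experiments of [8]. We first construct periodic sequences of cuts that a sliding window never leaves. We then construct functions on which Algorithm 1 enters such a sequence, starting from a single cut.

**Definition 1** Let $(g_j)_{j\in\mathbb Z}$ be a $T$-periodic sequence of vectors, and let $g_*$ be a further vector. Let $-p_k$ be the shortest vector in $\operatorname{conv}\{g_{k-m},\dots,g_{k-1}\}$. These data form an *$m$-cycle of height $h$* if, for all $k$,
$$\langle g_k,p_k\rangle>\langle g_j,p_k\rangle\quad(j\not\equiv k \bmod T),\qquad \langle g_*,p_k\rangle\le-\|p_k\|^2,$$
and $h:=\min_k\langle g_k,p_k\rangle>0$. The cycle is *normalized* if all $g_j$ and $g_*$ have norm at most $1/2$.

Recall that a vector $-p$ of this convex hull is the shortest one exactly when $\langle g_j,p\rangle\le-\|p\|^2$ for $k-m\le j<k$. Moreover, $p_k$ minimizes $\max_{k-m\le j<k}\langle g_j,p\rangle+\frac12\|p\|^2$. Every cycle can be normalized by scaling and embedded in any higher dimension.

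**Lemma 3** *For every $m\ge1$ there is an $m$-cycle in $\mathbb R^2$.*

*Proof* Put $b:=(2^{m+1}-2)^{-1/2}$. Let $t_j:=(2^{m-j}-1)b$ for $0\le j<m$, extend by $t_{j+m}:=-t_j$, and set $g_j:=(t_j,t_j^2)$ and $T:=2m$. We claim that $p_k$ is a positive multiple of $(2t_k,-1)$. By symmetry it suffices to consider $1\le k\le m$.

For $k=m$ the shortest vector is $(b,b^2)$, and $t_m=-1/(2b)$, as required.

For $k<m$, the parameters in the window nearest to zero on either side are $-b$ and $t_{k-1}$. Since $bt_{k-1}\le1/2$, the corresponding vectors form an obtuse angle. The perpendicular from the origin to their chord therefore meets the chord. The other points of the window lie above the line of the chord, and the origin lies below it. This line has slope $t_{k-1}-b=2t_k$, which proves the claim.

The function $2t_kt-t^2$ has a unique and positive maximum at $t=t_k$. It remains to take $g_*=(0,M)$ with $M$ large. □

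**Lemma 4** *There are absolute constants $c,C>0$ such that, for every $m\ge5$, there is a normalized $m$-cycle in dimension at most $C\log^{11}m$ with*
$$\frac c{\log m}\le h\le\frac C{\log m},\qquad\|p_k\|\le Ch .$$
*Moreover, some unit vector $w$ satisfies $\langle g_j,w\rangle\le\frac18$ for all $j$, with equality for $1\le j<m$, and $\langle g_m,w\rangle<0$.*

*Proof* We arrange that only the newest and oldest vectors of each window are active, and that they almost cancel. Put $N:=m-1$. Fix an integer $P$ with $H:=\sum_{l=1}^P1/l\ge12$. Let $q$ be the least even integer exceeding $C_0\log m$, where $C_0$ is a large absolute constant. Set
$$\beta:=\pi/q,\qquad T:=qN,\qquad \nu:=H\beta/2 .$$
All constants in this proof are absolute.

*Step 1: a shift-invariant Gram matrix.* We construct a real, even, $T$-periodic, positive semidefinite sequence $K$ with $K(0)<6$. The sequence $u(t):=\frac12(K(t)+K(t-N))$ will satisfy $u=O(\beta)$ and
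$$0<u(0)=u(N)\le(P+3)\beta^2,\qquad u(t)\ge u(0)+\beta^2\quad(0<t<N), \tag{9}$$
$$u(-1)=u(N+1)=-\nu,\qquad u(t)\ge-\nu+\beta^3/2\quad(t\not\equiv-1,\,N+1\bmod T). \tag{10}$$
Evenness of $K$ gives $u(N-t)=u(t)$.

Call $\psi$ a *$\phi$-kernel* if it is a summable nonnegative combination of sequences $e^{\mathrm i\vartheta t}$ with $e^{\mathrm i\vartheta N}=-e^{2\mathrm i\phi}$. Then $\operatorname{Re}\psi$ is even and positive semidefinite, $|\psi|\le\psi(0)$, and $\psi(t+N)=-e^{2\mathrm i\phi}\psi(t)$. The contribution of $\operatorname{Re}\psi$ to $u$ is
$$u_\psi(t)=-\sin\phi\,\operatorname{Im}\big(e^{-\mathrm i\phi}\psi(t)\big). \tag{11}$$

For complex $a$ with $|a|\le1/2$, and $\vartheta_r:=((2r+1)\pi+2\phi)/N$, the sequence
$$\psi_{\phi,a}(t):=\frac1N\sum_{r=0}^{N-1}\big(1+ae^{-\mathrm i\vartheta_r}+\bar ae^{\mathrm i\vartheta_r}\big)e^{\mathrm i\vartheta_rt}$$
is a $\phi$-kernel. Its values at $0,1,-1$ are $1,a,\bar a$, and it vanishes unless $t\equiv0,\pm1\bmod N$.

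Next let $\gamma:=1-1/N$ and
$$A(t):=\operatorname{artanh}(\gamma e^{-\mathrm i\pi t/N})=\sum_{r\ge1\text{ odd}}\frac{\gamma^re^{-\mathrm ir\pi t/N}}r,\qquad \chi(t):=e^{2\mathrm i\beta t/N}\frac{A(t)}{A(0)} .$$
Then $\chi$ is a $\beta$-kernel and $A(0)=\frac12\log(2N-1)$. For $0<t<N$, the number $\operatorname{Re}A(t)$ has the sign of $\varphi:=\beta(1-2t/N)$, and
$$-\operatorname{Im}A(t)=\frac12\arctan\frac{2\gamma\sin(\pi t/N)}{1-\gamma^2}\ge\frac\pi8 .$$
Hence (11) gives
$$u_\chi(t)=\frac{\sin\beta}{A(0)}\big(\sin\varphi\operatorname{Re}A(t)-\cos\varphi\operatorname{Im}A(t)\big)\ge\frac\beta{2\log(2m)}\qquad(0<t<N). \tag{12}$$

The $\beta$-kernel $\psi_0:=\chi+2\psi_{\beta,-\chi(1)/2}$ has $\psi_0(0)=3$. It vanishes for $t\equiv\pm1\bmod N$ and equals $\chi$ for $t\not\equiv0,\pm1\bmod N$. Define
$$K:=\operatorname{Re}\psi_0+\sum_{l=1}^P\frac\beta{l\sin(l\beta)}\operatorname{Re}\psi_{l\beta,\,-\mathrm ie^{-\mathrm il\beta}/2}.$$
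This sequence is $T$-periodic because $q$ is even, and $K(0)\le3+\frac\pi2\sum_ll^{-2}<6$. By (11), for every integer $s$,
$$u(sN)=u_{\psi_0}(sN)-(-1)^s\beta\sum_{l=1}^P\frac{\sin((2s-1)l\beta)}l, \tag{13}$$
$$u(1+sN)=(-1)^s\frac\beta2\sum_{l=1}^P\frac{\cos(2(s-1)l\beta)}l. \tag{14}$$
Outside the classes $0,\pm1\bmod N$ we have $u=u_\chi$.

Formula (13) gives the bound on $u(0)$. For large $C_0$, the rest of (9) follows from (12) when $2\le t\le N-2$, and from (14) and symmetry when $t=1$ or $t=N-1$.

For (10) we use the classical bound $|\sum_{l\le P}\sin(lx)/l|\le2$ for all real $x$ [5]. It gives $|u|\le5\beta\le\nu-\beta$ outside the classes $\pm1$. Formula (14) gives $u(N+1)=-\nu$. Put $x:=2(s-1)\beta$. If $s$ is odd and $s\not\equiv1\bmod q$, then
$$u(1+sN)+\nu\ge\tfrac\beta2(1-\cos x)\ge\beta^3/2 .$$
If $s$ is even, the terms $l=1,2$ give
$$u(1+sN)+\nu\ge\tfrac\beta2(1+\cos x+\cos^2x)\ge3\beta/8 .$$
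The class $-1$ follows by symmetry.

*Step 2: removing a tie.* The equality $u(-1)=u(N+1)$ would make the next cut tie with the cut just deleted. We break this tie by a perturbation. Let
$$a_0=a_1=2,\qquad a_2=\dots=a_{N-1}=1,\qquad a_{j+N}=-a_j .$$
Then $a_k(a_k+a_{k-2})\ge2$ for all $k$. Put $\epsilon:=c_1\beta^2$ with $c_1$ small, $\delta:=20\nu\epsilon$ and $b:=u(0)+\delta/2$.

Let $E$ be the symmetric matrix, indexed modulo $T$, whose nonzero entries are determined by
$$E_{jj}=\delta+2b\epsilon a_j,\qquad E_{k,k-m}=-E_{k,k-1}=\nu\epsilon(a_{k+1}+a_{k-1}).$$
Since $b\le\nu$, it is diagonally dominant with positive diagonal. So there are vectors $\hat g_j$ with $\langle\hat g_i,\hat g_j\rangle=K(i-j)+E_{ij}$. Define
$$g_j:=\frac{\hat g_j}{1+\epsilon a_j},\qquad p_k:=-\frac{\hat g_{k-1}+\hat g_{k-m}}2 .$$
Because $a_{k-m}=-a_{k-1}$, the vector $-p_k$ is a convex combination of $g_{k-1}$ and $g_{k-m}$, with weights $(1\pm\epsilon a_{k-1})/2$. Direct substitution gives
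$$\langle g_{k-1},p_k\rangle=\langle g_{k-m},p_k\rangle=-b=-\|p_k\|^2,$$
$$\langle g_k,p_k\rangle=\frac\nu{1+\epsilon a_k},\qquad\langle g_{k-m-1},p_k\rangle=\nu\,\frac{1-\epsilon(a_k+a_{k-2})}{1-\epsilon a_{k-2}} .$$
The difference of the last two numbers is
$$\frac{\nu\epsilon^2a_k(a_k+a_{k-2})}{(1+\epsilon a_k)(1-\epsilon a_{k-2})}\ge\nu\epsilon^2 .$$
For every $j$ we also have $\langle g_j,p_k\rangle=-u(j-k+m)+O(\beta\epsilon)$. If $c_1$ is small, (9) and (10) now give $c_2>0$ such that
$$\begin{aligned}\langle g_j,p_k\rangle&\le-\|p_k\|^2-c_2\beta^5&&(k-m<j<k-1),\\ \langle g_j,p_k\rangle&\le\langle g_k,p_k\rangle-c_2\beta^5&&(j\not\equiv k\bmod T).\end{aligned} \tag{15}$$
In particular, $-p_k$ is the shortest vector of its window. Moreover, $\langle g_k,p_k\rangle\ge5\beta$ and $\|p_k\|=O(\beta)$.

*Step 3: the remaining properties.* Put $s_j:=1+\epsilon a_j$ for $1\le j\le N$, and extend by $s_{j+N}:=-s_j$. Append the coordinate $s_j/(1+\epsilon a_j)$ to $g_j$. It cancels in $p_k$, so (15) is unchanged. This coordinate equals $1$ for $j\equiv1,\dots,N\bmod 2N$ and is negative otherwise. Let $w$ be its unit vector.

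By the Johnson–Lindenstrauss lemma [9], $T$ vectors of bounded norm can be mapped into dimension $O(\tau^{-2}\log T)$ with all inner products changed by at most $\tau$. Apply this to the original coordinates, with $\tau:=c_3\beta^5$.

The appended coordinate ensures $\|g_{k-1}-g_{k-m}\|\ge1$. Hence the weights of the shortest vector on this segment change by $O(\tau)$. Redefine $-p_k$ as that vector. All quantities in (15) change by $O(\tau)$, so for small $c_3$ both inequalities hold with $c_2/2$. The dimension is now $O(\log^{11}m)$.

Finally append the constant coordinate $\varrho:=\max_k\|p_k\|=O(\beta)$ to every $g_j$, and let $g_*:=(0,2\varrho)$. This appends $-\varrho$ to each $p_k$ and lowers every $\langle g_j,p_k\rangle$ by $\varrho^2$. The condition on $g_*$ holds, and the height is at least $4\beta$ and at most $O(\beta)$. Dividing all vectors by $8$ completes the proof. □

**Theorem 3** *Consider Algorithm 1 in setting (C), with $\mu_k=1$ and any fixed $\kappa\in(0,1)$. For every $m\ge1$ and $n\ge3$ there are a coercive, convex, piecewise linear, $1$-Lipschitz function on $\mathbb R^n$ and a nonempty open set of starting points with the following properties.*

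(i) *The function is differentiable at every trial point. The algorithm makes $m+1$ serious steps and then only null steps, at a center $\bar x$ that is not a minimizer.*

(ii) *If $m\ge5$ and $n\ge C\log^{11}m$, then $\mathcal R(\bar x)\ge c/\sqrt{\log m}$. Here $c,C>0$ are absolute constants.*

*Proof* Take a normalized $m$-cycle in $\mathbb R^{n-1}$, from Lemma 4 in case (ii) and from Lemma 3 otherwise. Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and put $\rho:=\sqrt{h/2}$.

Let $v_0:=0$, $v_i:=g_i$ for $1\le i\le m$, and $v_{m+1}:=g_*$. For small $\epsilon_i\ge0$, let $f_1$ be the maximum of the affine functions
$$F_i(y,z):=\langle v_i,y\rangle-\rho z+\epsilon_i\big(z-(i-\tfrac12)\rho\big)\qquad(0\le i\le m+1)$$
and of $\langle g_j,y\rangle-\rho z$ for $m<j\le T$. Each vector of the cycle thus has one piece associated with it.

Given $x_0$, define
$$x_i:=\arg\min\Big\{\max_{l<i}F_l+\tfrac12\|\cdot-x_{i-1}\|^2\Big\}\qquad(1\le i\le m+1).$$
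The point $x_i$ depends continuously on $x_0,\epsilon_0,\dots,\epsilon_{i-1}$, and on no other $\epsilon_l$. When these parameters vanish, $x_i=(0,i\rho)$, because $v_0=0$.

Suppose first that $x_0$ and all $\epsilon_i$ vanish. Then two facts hold.

(a) From $x_{i-1}$ to $x_i$, the actual and predicted decreases both equal $\rho^2$. So the descent test holds strictly.

(b) At the center $x_{m+1}$, the model made of $F_{m+1}$ and the pieces of $g_{k-m},\dots,g_{k-1}$ gives the step $(p_k,\rho)$. At the resulting trial point, the piece of $g_k$ is the unique maximal piece. Its value exceeds $f_1(x_{m+1})$ by at least $h-\rho^2>0$.

The tests in (a) and (b) are finitely many strict inequalities, so they persist for all small parameters.

If $x_0$ and $\epsilon_0,\dots,\epsilon_{i-1}$ vanish, then $F_i$ exceeds every other piece at $x_i$ by at least $\epsilon_i\rho/2$. Choose positive $\epsilon_{m+1},\epsilon_m,\dots,\epsilon_0$ in this order, each sufficiently small given the preceding choices. Then restrict $x_0$ to a sufficiently small ball about $0$. This makes $F_i$ the unique maximal piece at $x_i$ for every $i$.

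Started at $x_0$, Algorithm 1 therefore visits $x_1,\dots,x_{m+1}$ by serious steps and collects $F_0,\dots,F_{m+1}$. On reaching $\bar x:=x_{m+1}$ it deletes $F_0$. By (b), it then follows the cycle forever with null steps.

Finally put $f:=\max\{f_1,\|\cdot\|_\infty-M\}$. For large $M$ this changes nothing near the trial points or within distance $2$ of $\bar x$. There every subgradient has $z$-component at most $-\rho/2$. Hence $\mathcal R(\bar x)\ge\rho/2$, which proves both claims. □

Increasing $M$ makes $f(\bar x)-\min f$ arbitrarily large. If $F_{m+1}$ is omitted, the same proof applies to the rule that keeps exactly the last $m$ cuts and does not protect the center. That algorithm stalls at $x_m$.

In setting (R), convexification destroys cuts collected along a long path. We therefore fill the window by very short steps. The next theorem includes the values $\omega=1.2$, $\kappa=0.01$ and $\mu_k=1$ used in [8].

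**Theorem 4** *Consider Algorithm 1 in setting (R), with $\mu_k=1$, $\omega\ge1$, $\kappa\le1/2$ and equality in (3). There are $c,C>0$, depending only on $\omega$, such that the following holds whenever $m\ge C$ and $n\ge C\log^{11}m$. For some coercive $C$-Lipschitz function on $\mathbb R^n$ and some starting point, the function is differentiable at all trial points, $\eta_k=2\omega$ for all $k$, and the centers are eventually equal to a point $\bar x$ with*
$$\mathcal R(\bar x)\ge c/\sqrt{\log m}.$$

*Proof* Take the cycle and the vector $w$ of Lemma 4. Put $\rho:=\theta\sqrt h$, where $\theta>0$ is small in terms of $\omega$. Constants in $O(\cdot)$ depend only on $\omega$, so any term $O(\rho^2)$ is a small fraction of $h$. As $m\to\infty$, both $h$ and $\|p_k\|$ are $o(\rho)$.

*Step 1: the function.* For $X=(y,z)$ define
$$F_j(X):=\langle g_j,y\rangle-\rho z-3\omega\rho^2,\qquad F_*(X):=-5\omega\rho z,$$
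$$f_0:=\max\{F_*,\max_jF_j\}-\omega\|\cdot\|^2,\qquad Y_k:=(p_k,\rho),\qquad B:=(4hw,2\rho).$$
The unique maximal piece is $F_*$ at $0$ and $F_k$ at $Y_k$. The pieces $F_1,\dots,F_{m-1}$ are maximal at $B$. Moreover,
$$f_0(0)=0,\qquad h/3\le f_0(B)\le h/2<f_0(Y_k), \tag{16}$$
$$\|B\|^2\sim4\rho^2,\qquad\|B-Y_m\|^2\sim\rho^2,\qquad\langle B,B-Y_m\rangle\sim2\rho^2. \tag{17}$$

Fix a large $m$, and then a sufficiently small $\epsilon>0$. Put
$$v:=B/\|B\|,\quad t_0:=0,\quad s_i:=\epsilon+2\omega t_i,\quad t_{i+1}:=t_i+s_i,\quad \zeta(t):=\epsilon t+\tfrac\omega2t^2 .$$
For $0\le i\le m+1$ let $x_i:=B+(t_{m+1}-t_i)v$. These points tend to $B$ as $\epsilon\to0$. At $x_i$ prescribe the value $f_0(B)+\zeta(t_{m+1})-\zeta(t_i)$ and the gradient $\gamma_i$, where
$$\gamma_0:=\epsilon v,\quad\gamma_1:=B-Y_m,\quad\gamma_2:=B,\quad\gamma_{j+2}:=\nabla F_j-2\omega B\quad(1\le j<m).$$
We have $\langle\gamma_{j+2},B\rangle=h/2-O(\rho^2)$. Together with (17), this shows that $\langle\gamma_i,v\rangle$ is positive and independent of $\epsilon$ for every $i\ge1$.

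Let $U$ be the open ball about $B$ of radius $\rho^2/2$ for the norm $\|y\|+\rho|z|$. On $U$ we have $z>3\rho/2$. Take $f_0$ on the boundary of $U$, and the prescribed affine functions on sufficiently small disjoint balls about the $x_i$. These data are $O(1)$-Lipschitz for this norm, since all gradients involved have bounded $y$-part and $z$-part $O(\rho)$, and $\zeta'(t_{m+1})\le\rho$.

Extend the data to $U$ with the same Lipschitz constant, and by $f_0$ outside $U$. Call the result $f_1$, and set $f:=\max\{f_1,\|\cdot\|-1\}$. Then $f$ is coercive and $O(1)$-Lipschitz. It equals $f_1$ on a ball about $0$ whose radius depends only on $\omega$.

Every $\xi\in\partial f(X)$ has $z$-component
$$\xi_z\le-\rho+C\|X\|. \tag{18}$$
This is immediate for $f_0$. On the closure of $U$ it holds because $\xi_z=O(\rho)$ and $\|X\|\ge\rho$. Where $\|X\|-1$ is active, it holds because $\|X\|$ is bounded below.

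*Step 2: filling the window.* Start at $x_0$. Rule (3) returns $2\omega$ exactly when every linearization error is at least $-\frac\omega2$ times the squared distance from its point to the center.

Suppose that the center is $x_i$. The error of $x_0$ is $-\frac\omega2t_i^2$. For $1\le j\le i$, the error of $x_j$ is
$$\langle\gamma_j,v\rangle(t_i-t_j)-\zeta(t_i)+\zeta(t_j)\ge0$$
when $\epsilon$ is small. Thus $\eta=2\omega$.

For $i\le m$, the cut of $x_0$ is still present and has slope $s_iv$. By itself it gives the step $-s_iv$ and the predicted decrease
$$V=s_i^2+\tfrac\omega2t_i^2\le\tfrac98s_i^2 .$$
At this step, every other cut has value at most $-s_i\langle\gamma_j,v\rangle<-V$. So the trial point is $x_{i+1}$. The actual decrease is $s_i(\epsilon+\omega t_i)+\frac\omega2s_i^2\ge s_i^2$, and the step is serious. The algorithm therefore reaches $x_{m+1}=B$ and deletes the cut of $x_0$.

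*Step 3: entering the cycle.* We describe the remaining iterations in the limit $\epsilon\to0$. Suppose that $f$ agrees to first order with $F-\omega\|\cdot\|^2$ at a bundle point, where $F$ is affine. For $\eta=2\omega$ and center $x$, the corresponding cut, including the constant $f(x)$, is
$$X\mapsto F(X)+\omega\big(\|X-x\|^2-\|X\|^2\big). \tag{19}$$
The cuts of $x_3,\dots,x_{m+1}$ tend to those given by $F_1,\dots,F_{m-1}$.

At the center $B$, the cut of $x_1$ alone gives the trial point $Y_m$, with model value $f_0(B)-\|B-Y_m\|^2$. The cut of $x_2$ is lower there by (17). The other cuts are at most $O(\rho^2)$ there by (19), so they are lower as well. By (16) the step is null. The cut $F_m$ enters, and the cut of $x_1$ leaves. The augmented error of $F_m$ at $B$ is
$$F_1(B)-F_m(B)\ge h/2>\tfrac\omega2\|B-Y_m\|^2,$$
so $\eta$ remains $2\omega$.

Next, the cut of $x_2$ alone gives the trial point $0$, with model value $f_0(B)-\|B\|^2$. All other cuts are $O(\rho^2)$ there. By (16) this step is serious. The cut $F_*$ enters, and the cut of $x_2$ leaves.

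The center is now $0$ and the bundle is $F_*,F_1,\dots,F_m$. Each $F_j$ has augmented error $3\omega\rho^2$, which exceeds both $\frac\omega2\|B\|^2$ and $\frac\omega2\|Y_k\|^2$. Hence $\eta$ stays equal to $2\omega$. The cuts $F_{k-m},\dots,F_{k-1}$ give the trial point $Y_k$, where $F_*$ is inactive because
$$-5\omega\rho^2<-\|p_k\|^2-\rho^2-3\omega\rho^2 .$$
By (16) the step is null, and it supplies $F_k$. The cycle thus repeats forever.

Step 3 involves finitely many strict inequalities, and the solution of (4) is continuous in its data. Errors cannot accumulate along the cycle, because by (19) all trial points near $Y_k$ give exactly the same cut. So the description remains valid for small $\epsilon>0$, with a final center $\bar x$ that tends to $0$ with $\epsilon$.

For small $\epsilon$, (18) shows that every combination in (2) at $\bar x$ satisfies
$$\Big\|\sum_j\lambda_j\xi_j\Big\|\ge\frac\rho2-C\Big(\sum_j\lambda_j\|y_j-\bar x\|^2\Big)^{1/2}.$$
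Therefore $\mathcal R(\bar x)\ge\rho/(2+2C)\ge c/\sqrt{\log m}$. □

Theorems 2–4 show that a window of $\exp(\Theta(\varepsilon^{-2}))$ cuts is necessary and sufficient to guarantee residual $\varepsilon$ uniformly in the dimension and the starting point. For large $n$, the capacity $n+50$ leaves a worst-case residual of order $1/\sqrt{\log n}$. So does any capacity that grows like a power of $n$.

These are worst-case statements, and neither the constants nor the exponent $11$ have been optimized. Both examples must first fill the window. In Theorem 3(ii) this is done by starting at distance of order $m/\sqrt{\log m}$ from the final center. In Theorem 4 it is done near an almost stationary point, so that example uses the zero stopping tolerance of Algorithm 1. Better bounds may hold for a fixed problem and a fixed starting point.
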